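\documentclass[a4paper,prl,twocolumn]{revtex4-1}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,bm}

\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\MM{\mathcal{M}}
\def\CC{\mathcal{C}}
\def\DD{\mathcal{D}}
\def\LL{\mathcal{L}}
\def\KK{\mathcal{K}}
\def\p{\mathbf{p}}
\def\q{\mathbf{q}}
\def\bxi{\bm{\xi}}
\def\eps{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{Programs of optimal size for quantifying relaxations of locality and measurement independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nonlocal correlations have a classical explanation if one admits enough measurement dependence, or enough direct influence between the parties. Chaves, Kueng, Brask and Gross showed that the least amount needed is the value of a linear program, whose size is exponential in the number of settings. Here we determine how small such a program can be. For $m$ independently chosen settings and $d$ outcomes per party, we construct a linear program of size $m^2 2^{O(\kappa)}$, with $\kappa=\log d\cdot\min\{m,\eps^{-2}\log d\}$, that gives the minimal measurement dependence of every distribution up to an error $\eps$. We then prove that this exponent is optimal in all three parameters, among all linear and semidefinite programs and with no complexity-theoretic assumption. For the direct influence of a setting on the distant outcome, we reduce the exact program from size $d^{\Theta(m^2)}$ to the optimal size $d^{\Theta(m)}$, and show that exponential size remains necessary at constant error.
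\end{abstract}

\maketitle

A violation of a Bell inequality \cite{Bell} excludes every classical model in which the settings are independent of the source and neither party influences the other. Models that give up a little of either assumption can survive \cite{Toner,Hall,Barrett}, and the smallest departure that accounts for the data measures the strength of an experiment.

Chaves, Kueng, Brask and Gross \cite{CKBG} gave a general method for computing this departure. Their Theorem 1 states that the minimal measurement dependence $\MM$ and the minimal direct causal influence $\CC$ compatible with an observed distribution are values of linear programs (LPs). The distribution enters only through the right-hand side, so one program serves all data in a given scenario. These measures have since been applied to models with communication \cite{Brask} and to causal networks \cite{Networks}. However, the programs list all deterministic strategies. With $m$ inputs and $d$ outputs per party, they use $m^2d^{2m}$ hidden-variable values for $\MM$, and $d^{m+m^2}$ for the influence of one party's input on the other's output. Is this growth necessary, especially if one only asks for the finite accuracy $\eps$ of an experiment?

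Partial answers are known for related problems. Membership in correlation polytopes is NP-complete \cite{Pitowsky}, and every exact linear description of the local polytope with binary outputs has size $2^{\Omega(m)}$ \cite{Avis}. On the other hand, the classical value of a \emph{free game}, i.e.\ the local bound of a bounded Bell expression with independent inputs, can be approximated in quasi-polynomial time \cite{AIM}. Brand\~ao and Harrow achieved this by linear programming, with the exponent $\eps^{-2}\log^2d$ \cite{BH}. The lower bounds known for free games either assume the exponential time hypothesis, as in Ref.~\cite{AIM} and in Golowich's recent fine-grained analysis \cite{Golowich}, or concern a particular hierarchy of relaxations \cite{MR}. Unconditional bounds against all programs are known for general constraint satisfaction problems \cite{LRS,KMR,KL}, and Pelleriti and Pokutta recently made them fully exponential \cite{PP}. Their hard instances are sparse, which in a Bell scenario corresponds to strongly correlated inputs.

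In this paper we find the optimal size of the programs in Theorem 1 of Ref.~\cite{CKBG}, up to a constant factor in the exponent. For $\MM$ we do so jointly in $m$, $d$ and $\eps$. At fixed $d$ and $\eps$ the size drops from exponential to $O(m^2)$, which is linear in the length of the data. The same analysis shows unconditionally that no semidefinite relaxation of free games improves on the exponent of Brand\~ao and Harrow. The lower bounds are proved by reductions from a theorem of Ref.~\cite{PP}, which is stated in the Appendix.

\textit{Causal models and measures of relaxation---}
Alice and Bob receive inputs $x,y\in[m]=\{1,\dots,m\}$ and return outputs $a,b\in[d]$. We call a conditional distribution $\p=(p(a,b|x,y))$ a \emph{box}. The inputs follow a product distribution $\mu(x,y)=\mu_A(x)\mu_B(y)$ of full support. A deterministic strategy assigns an output to each input of each party, and the mixtures of such strategies form the local polytope $\LL$.

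We use the measures of Ref.~\cite{CKBG}. In a model with measurement dependence, each value of a hidden variable $\lambda$ fixes a deterministic strategy, and $\lambda$ may be correlated with the inputs. Then
\begin{equation}
\MM(\p)=\min\sum_{x,y,\lambda}\big|p(x,y,\lambda)-\mu(x,y)p(\lambda)\big| ,
\label{eq:M}
\end{equation}
where the minimum is over models with input distribution $\mu$ that reproduce $\p$.

In a model with direct influence, $\lambda$ is independent of the inputs and $a=f_A(x,\lambda)$, but $b=f_B(x,y,\lambda)$ may depend on Alice's input. Minimizing over the models that reproduce $\p$ gives
\begin{multline}
\CC_{X\to B}(\p)=\min\ \max_{b,y,x,x'}\ \sum_\lambda p(\lambda)\\
\times\big|\delta_{b,f_B(x,y,\lambda)}-\delta_{b,f_B(x',y,\lambda)}\big| .
\label{eq:C}
\end{multline}
The measure $\CC_{A\to B}$ is defined in the same way for $b=f_B(a,y,\lambda)$, with $a,a'$ in place of $x,x'$. It is $+\infty$ if no such model exists.

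We will also need the distance from the local polytope,
\begin{equation}
\DD(\p)=\min_{\q\in\LL}\|\p-\q\| ,
\end{equation}
where $\|\mathbf v\|=\sum_{x,y}\mu(x,y)\sum_{a,b}|v(a,b|x,y)|$. Up to normalization, this is the nonlocality quantifier of Ref.~\cite{Brito}.

\textit{The size of a program---}
Following the theory of extended formulations \cite{Yannakakis}, by a \emph{program of size $r$} we mean an optimization problem
\begin{equation}
\phi(\p)=\inf_{\bxi}\big\{\langle\mathbf c,\bxi\rangle: F(\p,\bxi)\succeq0,\ H(\p,\bxi)=0\big\}.
\label{eq:program}
\end{equation}
Here $F$ and $H$ are affine in $(\p,\bxi)$, and the values of $F$ are real symmetric $r\times r$ matrices. Variables and equations are not counted. In general this is a semidefinite program (SDP). If $F$ is diagonal it is an LP with $r$ inequalities, as are the programs for $\MM$ and $\CC$ in Ref.~\cite{CKBG}. A program has \emph{accuracy $\eps$} for a measure if $\phi(\p)$ is within $\eps$ of that measure for every box $\p$.

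With $\log=\log_2$ and $1/0=\infty$, let
\begin{equation}
\kappa=\kappa(m,d,\eps)=\log d\cdot\min\Big\{m,\frac{\log d}{\eps^2}\Big\}.
\end{equation}

\begin{theorem}\label{thm:main}
There are absolute constants $c,c',\eps_0,m_0>0$ such that the following holds for all $m\ge m_0$, $d\ge2$ and $0\le\eps\le\eps_0$.

(i) For every product distribution $\mu$, there is an LP of accuracy $\eps$ for $\MM$ whose size is at most $m^2\,2^{c'\kappa}$.

(ii) For uniform $\mu$, every LP or SDP of accuracy $\eps$ for $\MM$ has size at least $(m\,2^{\kappa})^{c}$.

(iii) There are exact LPs of size at most $d^{c'm}$ for $\CC_{X\to B}$ and at most $d^{c'(m+d)}$ for $\CC_{A\to B}$.

(iv) Every LP or SDP of accuracy $\eps$ for $\CC_{X\to B}$ or $\CC_{A\to B}$ has size at least $\min\{d,1/\eps\}^{cm}$.
\end{theorem}

For uniform inputs, the smallest program for $\MM$ therefore has size $2^{\Theta(\log m+\kappa)}$. The lower bounds hold even if accuracy is required only on non-signalling boxes. The new LPs can be used in the same way as those of Ref.~\cite{CKBG}. If only a linear function $V\p$ is observed, such as the value of a Bell expression, one treats the box $\p$ as a variable and fixes $V\p$, with no loss of accuracy.

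We now describe the ideas behind the theorem and some of its consequences. Complete proofs are in the Appendix.

\textit{Measurement dependence as a distance---}
One always has $\DD\le\MM$, because making $\lambda$ independent of the inputs yields a local box. The converse is harder, since \eqref{eq:M} compares a model with its own marginal $p(\lambda)$ and not with an arbitrary local model. We show nevertheless that, for uniform inputs and any $d$,
\begin{equation}
\DD(\p)\le\MM(\p)\le\DD(\p)+\frac8m .
\label{eq:MD}
\end{equation}
Thus with many settings the distance from the local polytope acquires a causal meaning. To prove this, we start from the nearest local model, remove the events that it produces too often, and give the freed probability to the events that it produces too rarely. This needs a strategy to change on only one input per party. For nonuniform inputs, the few inputs of large probability are treated separately.

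Part (i) then reduces to finding one small polytope that approximates $\LL$ in all directions at once. We build it from three known ideas: the monogamy argument of Ref.~\cite{BH}, the subsampling of dense problems \cite{Alon,Barak,AIM}, and Newman's method for reducing shared randomness \cite{Newman}.

\textit{Can semidefinite programs do better?---}
Part (ii) shows that they cannot. With binary outputs and $m\ge\eps^{-2}$, size $2^{\Omega(1/\eps^2)}$ is unavoidable. At fixed small error and $m=d$, the optimal size is $d^{\Theta(\log d)}$, so no program has size polynomial in the data.

For the proof, Bob holds a set of vertices of a graph with $n\ell$ vertices, where $\ell\approx\log d$. On each of $n$ inputs he reveals $\ell$ bits of its indicator vector. Packing many variables into one answer is the idea of birthday repetition \cite{AIM}, but comparing answers directly would detect an edge inside the set only with probability of order $\ell/n$. We instead attach vectors to Bob's answers, whose sum is longest exactly when the set contains no edge. Alice certifies the length of the sum by selecting the best aligned of about $d$ random Gaussian vectors, a device familiar from Raz's communication protocol \cite{Raz}. This gives a bounded Bell expression with a gap of order $\sqrt{\ell/n}$ for $\ell\le n$. A program of accuracy $\eps$ thus approximates the stable sets of a graph on about $\ell^2/\eps^2$ vertices, which requires exponential size by Ref.~\cite{PP}.

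\textit{Direct influence is harder to quantify than measurement dependence---}
Parts (iii) and (iv) show that the smallest exact program for $\CC_{X\to B}$ has size $d^{\Theta(m)}$. The same holds for $\CC_{A\to B}$ when $d\le m$. For fixed $d$ and fixed small $\eps>0$, both measures need size $2^{\Theta(m)}$, whereas $O(m^2)$ suffices for $\MM$. The reason is that \eqref{eq:C} takes a maximum over inputs and so reacts to a sparse set of input pairs, while \eqref{eq:M} takes an average.

\textit{Conclusion---}
We have replaced the programs of Ref.~\cite{CKBG} by much smaller ones, and shown that their exponents are optimal for $\MM$ at every small error and for $\CC_{X\to B}$ whenever $\eps\le d^{-\Omega(1)}$. We have not optimized the constants, so the results concern scaling and not performance in small scenarios. Three cases remain open: $\CC_{X\to B}$ at constant error with unbounded $d$, the measure $\CC_{A\to B}$ for $d\gg m$, and the optimal dependence on the number of parties.

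\begin{thebibliography}{99}
\bibitem{Bell} J.~S. Bell, Physics \textbf{1}, 195 (1964).
\bibitem{Toner} B.~F. Toner and D.~Bacon, Phys. Rev. Lett. \textbf{91}, 187904 (2003).
\bibitem{Hall} M.~J.~W. Hall, Phys. Rev. Lett. \textbf{105}, 250404 (2010).
\bibitem{Barrett} J.~Barrett and N.~Gisin, Phys. Rev. Lett. \textbf{106}, 100406 (2011).
\bibitem{CKBG} R.~Chaves, R.~Kueng, J.~B. Brask, and D.~Gross, Phys. Rev. Lett. \textbf{114}, 140403 (2015), arXiv:1411.4648.
\bibitem{Brask} J.~B. Brask and R.~Chaves, \emph{Bell scenarios with communication}, arXiv:1607.08182.
\bibitem{Networks} R.~Chaves \emph{et al.}, \emph{Causal networks and freedom of choice in Bell's theorem}, arXiv:2105.05721.
\bibitem{Pitowsky} I.~Pitowsky, Math. Program. \textbf{50}, 395 (1991).
\bibitem{Avis} D.~Avis and H.~R. Tiwary, \emph{On the extension complexity of combinatorial polytopes}, arXiv:1302.2340.
\bibitem{AIM} S.~Aaronson, R.~Impagliazzo, and D.~Moshkovitz, \emph{AM with multiple Merlins}, arXiv:1401.6848.
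\bibitem{BH} F.~G.~S.~L. Brand\~ao and A.~W. Harrow, \emph{Quantum de Finetti theorems under local measurements with applications}, arXiv:1210.6367.
\bibitem{Golowich} N.~Golowich, \emph{The fine-grained complexity of approximate Nash equilibrium and free games}, arXiv:2609.07136.
\bibitem{MR} P.~Manurangsi and P.~Raghavendra, \emph{A birthday repetition theorem and complexity of approximating dense CSPs}, arXiv:1607.02986.
\bibitem{LRS} J.~R. Lee, P.~Raghavendra, and D.~Steurer, \emph{Lower bounds on the size of semidefinite programming relaxations}, arXiv:1411.6317.
\bibitem{KMR} P.~K. Kothari, R.~Meka, and P.~Raghavendra, \emph{Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs}, arXiv:1610.02704.
\bibitem{KL} P.~K. Kothari and A.~D. Lin, \emph{Exponential lower bounds on semidefinite programming relaxations for CSPs}, arXiv:2612.02300.
\bibitem{PP} N.~Pelleriti and S.~Pokutta, \emph{Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence}, arXiv:2612.35578.
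\bibitem{Brito} S.~G.~A. Brito, B.~Amaral, and R.~Chaves, \emph{Quantifying Bell non-locality with the trace distance}, arXiv:1709.04260.
\bibitem{Yannakakis} M.~Yannakakis, J. Comput. Syst. Sci. \textbf{43}, 441 (1991).
\bibitem{Alon} N.~Alon, W.~Fernandez de la Vega, R.~Kannan, and M.~Karpinski, J. Comput. Syst. Sci. \textbf{67}, 212 (2003).
\bibitem{Barak} B.~Barak, M.~Hardt, T.~Holenstein, and D.~Steurer, \emph{Subsampling mathematical relaxations and average-case complexity}, in Proc. SODA (2011).
\bibitem{Newman} I.~Newman, Inf. Process. Lett. \textbf{39}, 67 (1991).
\bibitem{Raz} R.~Raz, \emph{Exponential separation of quantum and classical communication complexity}, in Proc. STOC (1999).
\bibitem{Mohri} M.~Mohri, A.~Rostamizadeh, and A.~Talwalkar, \emph{Foundations of Machine Learning}, 2nd ed. (MIT Press, 2018).
\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities} (Oxford University Press, 2013).
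\bibitem{Pisier} G.~Pisier, \emph{Probabilistic methods in the geometry of Banach spaces}, Lecture Notes in Math. \textbf{1206}, 167 (1986).
\bibitem{Fine} A.~Fine, Phys. Rev. Lett. \textbf{48}, 291 (1982).
\end{thebibliography}

\newpage
\section{Appendix}

We first collect the results that we take from the literature. We then determine the cost of approximating the local polytope, and finally prove Theorem~\ref{thm:main} for each of the two kinds of relaxation.

\section{Review of known tools}

For a finite class $\mathcal F$ of real functions and points $x_1,\dots,x_k$, let
\begin{equation*}
\mathrm{Rad}(\mathcal F)=\EE\max_{f\in\mathcal F}\frac1k\sum_{i=1}^k\sigma_if(x_i),
\end{equation*}
where the $\sigma_i$ are independent uniform signs. We use three standard facts \cite{Mohri}.

(R1) For independent, identically distributed $x_i$, the mean of $\max_f[\frac1k\sum_if(x_i)-\EE f]$ is at most $2\,\EE\,\mathrm{Rad}(\mathcal F)$.

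(R2) The class of pointwise maxima $\max_af_a$, with $f_a\in\mathcal F_a$, has $\mathrm{Rad}\le\sum_a\mathrm{Rad}(\mathcal F_a)$.

(R3) A class of $d$ functions with values in $[-1,1]$ has $\mathrm{Rad}\le\sqrt{2\ln d/k}$.

Now let $g$ be a standard Gaussian vector and $f$ an $L$-Lipschitz function. We use Gaussian concentration \cite{BLM},
\begin{equation}
\Pr\big[|f(g)-\EE f|\ge t\big]\le2e^{-t^2/(2L^2)},
\label{eq:conc}
\end{equation}
and the Maurey--Pisier inequality \cite{Pisier},
\begin{equation}
\EE\,e^{\theta(f(g)-\EE f)}\le\EE\,e^{\pi^2\theta^2\|\nabla f(g)\|_2^2/8}.
\label{eq:MP}
\end{equation}
The expected maximum $\gamma_k$ of $2^k$ independent standard normal variables satisfies $\gamma_k\ge\sqrt{k/\pi}$. This follows from the Sudakov--Fernique inequality, by comparison with the process $k^{-1/2}\sum_{i=1}^kg_{i,u_i}$ indexed by $u\in\{0,1\}^k$.

A \emph{spectrahedron of size $r$} is the solution set of affine equations and one $r\times r$ linear matrix inequality. Adding a linear inequality increases the size by at most one. For a graph on $[N]$ and $z,w\in\{0,1\}^N$, let $v(z)$ be the number of edges $\{i,j\}$ with $z_i=z_j=1$. Call $z$ \emph{stable} if $v(z)=0$, and let $\alpha(w)$ be the maximum of $\langle w,z\rangle$ over stable $z$. Removing one endpoint of each edge counted by $v(z)$ shows that
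\begin{equation}
\langle w,z\rangle\le\alpha(w)+v(z).
\label{eq:repair}
\end{equation}

\begin{theorem}[Pelleriti and Pokutta \cite{PP}, Main Theorem 4 with factor 2]\label{thm:PP}
There are constants $c_0>0$ and $\Delta$ such that, for every sufficiently large $N$, some graph $\Gamma_N$ on $[N]$ of maximum degree at most $\Delta$ has the following property. Suppose that an affine image $Z\subset\RR^N$ of a spectrahedron of size $r$ contains all stable vectors, and that $\langle w,\zeta\rangle\le2\alpha(w)$ for all $\zeta\in Z$ and $w\in\{0,1\}^N$. Then $r\ge2^{c_0N}$.
\end{theorem}

We need a version with additive error.

\begin{corollary}\label{cor:additive}
There are constants $\eta,c_1>0$ such that the following holds for $\Gamma_N$ and all sufficiently large $N$. Suppose that an affine image $Z$ of a spectrahedron of size $r$ contains all stable vectors, and that $\langle w,\zeta\rangle\le\alpha(w)+\eta N$ for all $\zeta\in Z$ and $w\in\{0,1\}^N$. Then $r\ge2^{c_1N}$.
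\end{corollary}

\begin{proof}
Choose $0<\theta<1/2$ with binary entropy at most $c_0/2$, and put $\eta=\theta/(\Delta+1)$. For each $w$ with at most $\theta N$ ones, add the inequality $\langle w,\zeta\rangle\le\alpha(w)$. There are at most $2^{c_0N/2}$ of these, and stable vectors satisfy them. For every other $w$, the greedy algorithm gives $\alpha(w)\ge\eta N$, so $\langle w,\zeta\rangle\le2\alpha(w)$. Theorem~\ref{thm:PP} now gives $r+2^{c_0N/2}\ge2^{c_0N}$, and we may take $c_1=c_0/2$.
\end{proof}

\section{Approximations of the local polytope}

A \emph{game} is a real array $G(a,b,x,y)$. We write
\begin{equation*}
G(\p)=\sum_{a,b,x,y}\mu(x,y)\,G(a,b,x,y)\,p(a,b|x,y)
\end{equation*}
and $\omega(G)=\max_{\q\in\LL}G(\q)$. By the minimax theorem,
\begin{equation}
\DD(\p)=\max_{|G|\le1}\big[G(\p)-\omega(G)\big],
\label{eq:dual}
\end{equation}
where $|G|\le1$ is meant entrywise. So a set $\KK\supset\LL$ gives the classical value of all such games to within $\eps$ exactly when $\DD\le\eps$ on $\KK$. We use the same notation in auxiliary scenarios, whose inputs are always uniform.

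\subsection{A small linear approximation}

\begin{proposition}\label{prop:upper}
For every product distribution $\mu$ and $0<\eps\le1$, there is a set of boxes $\KK\supset\LL$ on which $\DD\le9\eps$, and which is the projection of a polytope with $m^22^{O(\eps^{-2}\log^2d)}$ inequalities.
\end{proposition}

\begin{proof}
Put $t=\lceil2\eps^{-2}\ln d\rceil$ and $k=d^2t$. A \emph{sample} $S$ consists of independent inputs $x_1,\dots,x_k\sim\mu_A$ and $y_1,\dots,y_k\sim\mu_B$. Define a box $\p_S$ with inputs $i,j\in[k]$ by $p_S(a,b|i,j)=p(a,b|x_i,y_j)$, and define $G_S$ similarly.

\emph{Step 1: subsampling.} We claim that, for $|G|\le1$,
\begin{equation}
\EE_S\,\omega(G_S)\le\omega(G)+4\eps .
\label{eq:subsample}
\end{equation}
First sample only Alice's inputs. For a strategy $\beta:[m]\to[d]$ of Bob, let $f_{\beta,a}(x)=\EE_y\,G(a,\beta(y),x,y)$ and $f_\beta=\max_af_{\beta,a}$. The value of the game is $\max_\beta\EE_xf_\beta(x)$ before sampling and $\max_\beta\frac1k\sum_if_\beta(x_i)$ afterwards. For fixed $a$, the maximum over $\beta$ can be taken separately for each $y$. Hence (R3) gives
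\begin{align*}
\mathrm{Rad}(\{f_{\beta,a}\}_\beta)&=\EE_y\EE_\sigma\max_b\frac1k\sum_i\sigma_iG(a,b,x_i,y)\\
&\le\sqrt{2\ln d/k}\le\eps/d .
\end{align*}
By (R1) and (R2), the expected value increases by at most $2\eps$. Applying the same argument to Bob's inputs in the resulting game proves \eqref{eq:subsample}.

\emph{Step 2: extendibility.} This step follows Ref.~\cite{BH}. Call a box $\p'$ with inputs in $[k]$ \emph{extendible} if there are probability distributions $P_{Q,j}$ of $((A_i)_{i\in Q},B_j)$, for all $j\in[k]$ and $Q\subset[k]$ with $|Q|\le t$, such that:
\begin{itemize}
\item discarding $A_i$ from $P_{Q,j}$ gives $P_{Q\setminus\{i\},j}$;
\item the law of $A_Q=(A_i)_{i\in Q}$ does not depend on $j$;
\item $P_{\{i\},j}=p'(\cdot,\cdot|i,j)$.
\end{itemize}
Local boxes are extendible. Apart from equations, the conditions consist of at most $k(ek/t)^td^{t+1}=kd(ed^3)^t$ nonnegativity constraints.

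Let $\p'$ be extendible. For distinct $i_1,\dots,i_t$ and any $j$, the chain rule for mutual information gives
\begin{equation*}
\sum_{u=1}^tI(A_{i_u}:B_j\,|\,A_{i_1},\dots,A_{i_{u-1}})\le\ln d .
\end{equation*}
Averaging over the indices, we find a set $Q$ with $|Q|<t$ such that the mean of $I(A_i:B_j|A_Q)$ over $i\notin Q$ and $j$ is at most $(\ln d)/t$. For $i\in Q$ this information is zero. Take $A_Q$ as a hidden variable, and let the parties draw $A_i$ and $B_j$ independently from their conditional laws given $A_Q$. This is a local model, and the inequalities of Pinsker and Jensen give
\begin{equation}
\DD(\p')\le\sqrt{2\ln d/t}\le\eps .
\label{eq:round}
\end{equation}

\emph{Step 3: one list of samples for all games.} Draw $R=\lceil9m^2d^2\eps^{-2}\ln(3/\eps)\rceil$ independent samples $S_1,\dots,S_R$. Let $\hat\mu$ be the empirical distribution of the $Rk^2$ pairs $(x_i,y_j)$ in them. Each $\hat\mu(x,y)$ is an average of $R$ independent variables in $[0,1]$ with mean $\mu(x,y)$. Therefore
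\begin{equation*}
\EE\|\hat\mu-\mu\|_1\le\sum_{x,y}\sqrt{\mu(x,y)/R}\le m/\sqrt R\le\eps/3,
\end{equation*}
and $\|\hat\mu-\mu\|_1\le\eps$ with probability at least $2/3$.

There are at most $(3/\eps)^{m^2d^2}$ games with entries in $\eps\mathbb Z\cap[-1,1]$. By \eqref{eq:subsample} and Hoeffding's inequality, each of them satisfies
\begin{equation*}
\frac1R\sum_u\omega(G_{S_u})\le\omega(G)+5\eps
\end{equation*}
except with probability $e^{-R\eps^2/2}$. All of them do so with probability at least $2/3$. Fix samples with both properties.

Let $\KK$ consist of the boxes $\p$ for which every $\p_{S_u}$ is extendible. It contains $\LL$, and its description has at most $m^2d^2+Rkd(ed^3)^t$ inequalities, which is of the stated order. For $\p\in\KK$ and $G$ with entries in the grid, \eqref{eq:round} gives
\begin{align*}
G(\p)&\le\frac1R\sum_uG_{S_u}(\p_{S_u})+\eps\\
&\le\frac1R\sum_u\omega(G_{S_u})+2\eps\le\omega(G)+7\eps .
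\end{align*}
Rounding an arbitrary game with $|G|\le1$ to the grid changes $G(\p)-\omega(G)$ by at most $2\eps$. The claim follows from \eqref{eq:dual}.
\end{proof}

\subsection{A game that recognizes stable sets}

Let $N=n\ell$ and split $[N]$ into $n$ blocks of length $\ell$. If Bob has inputs $y\in[n]$ and outputs in $\{0,1\}^\ell$, his deterministic strategies are the vectors $z=(z^1,\dots,z^n)\in\{0,1\}^N$. Write $\omega(G,z)$ for the largest value of $G$ that Alice can reach when Bob plays $z$.

\begin{lemma}\label{lem:game}
Let $n,\ell,T$ be positive integers and $k=\min\{\ell,n\}$. Fix a graph on $N=n\ell$ vertices of maximum degree at most $\Delta$. There are a number $\sigma\ge\frac13\sqrt{k/n}$ and a game with $|G|\le T$, in which Alice has $T^2n$ inputs and at most $2^\ell$ outputs, such that for every $z\in\{0,1\}^N$,
\begin{equation}
\left|\frac{\omega(G,z)}{\sigma}-\sqrt{1-\frac{2v(z)}{\Delta N}}\right|\le\frac{18}{T}.
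\label{eq:game}
\end{equation}
\end{lemma}

\begin{proof}
\emph{Bob's vectors.} Let $A$ be the adjacency matrix. The $2N\times2N$ matrix $\frac12[(\mathbb I-A/\Delta)\oplus\mathbb I]$ has eigenvalues in $[0,1]$. Let $W$ be its positive semidefinite square root.

For $b\in\{0,1\}^\ell$, let $e(y,b)\in\RR^N\oplus\RR^N$ contain $b$ in block $y$ of the first half, the complement of $b$ in block $y$ of the second half, and zeros elsewhere. Put $u(y,b)=We(y,b)/\sqrt\ell$. For each $z$, the vectors $e(y,z^y)/\sqrt\ell$ are orthonormal. Hence the matrix $U_z$ with the $n$ rows $u(y,z^y)$ has operator norm at most one. Since $\sum_ye(y,z^y)=z\oplus(\mathbf 1-z)$, the mean $\bar u_z$ of these rows satisfies
\begin{equation}
\|\bar u_z\|_2^2=\frac{N-2v(z)/\Delta}{2n^2\ell}=\frac1{2n}\Big(1-\frac{2v(z)}{\Delta N}\Big).
\label{eq:length}
\end{equation}

\emph{The game.} Put $s=\lfloor\ell/k\rfloor$, so that $\ell/2\le sk\le\ell$. Alice's output is a tuple $(a_1,\dots,a_s)\in[2^k]^s$. Draw independent standard Gaussian vectors $g_{x,j,i}\in\RR^{2N}$ for $x\in[T^2n]$, $j\in[s]$ and $i\in[2^k]$. With $\psi(t)=\max\{-T,\min\{T,t\}\}$, set
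\begin{equation*}
G(a,b,x,y)=\frac1s\sum_{j=1}^s\psi\big(\langle g_{x,j,a_j},u(y,b)\rangle\big).
\end{equation*}
Alice can optimize each $a_j$ separately. Writing $f_z(g)=\frac1n\sum_y\psi((U_zg)_y)$, we obtain
\begin{equation*}
\omega(G,z)=\frac1{T^2ns}\sum_{x,j}\max_if_z(g_{x,j,i}).
\end{equation*}

\emph{Fluctuations.} The function $f_z$ is $n^{-1/2}$-Lipschitz. The $T^2ns$ terms above depend on disjoint sets of variables, so $\omega(G,z)$ is Lipschitz in the Gaussians with constant $L=1/(Tn\sqrt s)$. Apply \eqref{eq:conc} with $t=2L\sqrt N$. Since $2^N\cdot2e^{-2N}<1$, we can fix the Gaussians so that, for all $z$,
\begin{equation}
|\omega(G,z)-\EE\,\omega(G,z)|\le\frac2T\sqrt{\frac{\ell}{ns}}\le\frac3T\sqrt{\frac kn}.
\label{eq:fluct}
\end{equation}

\emph{The mean.} Write $f_z(g)=\langle g,\bar u_z\rangle-\rho(g)$, where
\begin{equation*}
\rho(g)=\frac1n\sum_y\big[(U_zg)_y-\psi((U_zg)_y)\big].
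\end{equation*}
The function $\rho$ is odd, so $\rho(g)$ has a symmetric distribution. For $2^k$ independent Gaussian vectors $g_i$, it follows that
\begin{equation}
\big|\EE\,\omega(G,z)-\gamma_k\|\bar u_z\|_2\big|\le\EE\max_i\rho(g_i).
\label{eq:mean}
\end{equation}
As $U_z$ is a contraction, almost everywhere
\begin{equation*}
\|\nabla\rho(g)\|_2^2\le\frac{\#\{y:|(U_zg)_y|>T\}}{n^2}\le\frac{\|U_zg\|_2^2}{n^2T^2}.
\end{equation*}
Moreover, $\|U_zg\|_2^2$ is stochastically dominated by a $\chi^2$ variable with $n$ degrees of freedom. Apply \eqref{eq:MP} with $\theta=T\sqrt{2nk}/\pi$ and use $k\le n$:
\begin{equation*}
\EE\,e^{\theta\rho(g)}\le\EE\,e^{\frac{k}{4n}\|U_zg\|_2^2}\le\Big(1-\frac k{2n}\Big)^{-n/2}\le e^{k/2}.
\end{equation*}
By Jensen's inequality,
\begin{equation}
\EE\max_i\rho(g_i)\le\frac{\ln(2^ke^{k/2})}{\theta}\le\frac3T\sqrt{\frac kn}.
\label{eq:tail}
\end{equation}
Finally let $\sigma=\gamma_k/\sqrt{2n}$, which is at least $\sqrt{k/(2\pi n)}\ge\frac13\sqrt{k/n}$. Combining \eqref{eq:length}--\eqref{eq:tail} gives \eqref{eq:game}.
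\end{proof}

\subsection{No smaller semidefinite approximation}

\begin{proposition}\label{prop:lower}
There are constants $c_2,\eps_1,m_1>0$ such that the following holds for uniform inputs, $m\ge m_1$, $d\ge2$ and $0\le\eps\le\eps_1$. Let $\KK\supset\LL$ be the projection of a spectrahedron of size $r$, and suppose that $\DD(\p)\le\eps$ for every non-signalling box $\p\in\KK$. Then $r\ge2^{c_2\kappa(m,d,\eps)}$.
\end{proposition}

\begin{proof}
Take $\Delta,\eta,c_1$ from Corollary~\ref{cor:additive}. Fix an integer $T$ with $54\Delta/T+4/T^2\le\eta$, and put $\delta=18/T$. Require $\eps_1\le T^{-2}$, and set
\begin{equation*}
\ell=\lfloor\log d\rfloor,\qquad n=\Big\lfloor\min\Big\{\frac m{T^2},\frac{\ell}{T^4\eps^2}\Big\}\Big\rfloor .
\end{equation*}
Taking $m_1$ large and $\eps_1$ small makes $n$ larger than any given constant, and then $N=n\ell=\Omega(\kappa)$. Let $G$ and $\sigma$ be given by Lemma~\ref{lem:game} for the graph $\Gamma_N$. The choice of $n$ ensures $\eps\le T^{-2}\sqrt{k/n}$, and hence
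\begin{equation}
4\eps T\le\delta\sigma .
\label{eq:small}
\end{equation}

Let $\p$ be a box in the scenario of $G$. Extend it to a box $\hat\p$ with $m$ inputs and $d$ outputs by reducing Alice's input modulo $T^2n$ and Bob's modulo $n$, and leaving the additional outputs unused. We claim that
\begin{equation}
\DD(\p)\le4\DD(\hat\p).
\label{eq:extend}
\end{equation}
Given a local box closest to $\hat\p$, let each party choose a uniform input from the residue class that it is given, and replace any additional output by a fixed admissible one. This operation preserves locality and sends $\hat\p$ to $\p$. It does not increase the distance if the classes are weighted by their sizes. Each class has at least half of its uniform weight, which proves \eqref{eq:extend}.

Now let $\KK'$ consist of the non-signalling boxes $\p$ with
\begin{equation*}
\hat\p\in\KK\qquad\text{and}\qquad G(\p)\ge\sigma(1-\delta).
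\end{equation*}
It is the projection of a spectrahedron of size at most $r+T^2n^24^\ell+1$. Define a linear map $\zeta$ into $\RR^N$ by letting block $y$ of $\zeta(\p)$ be the expectation of Bob's output on input $y$. We check that $Z=\zeta(\KK')$ satisfies the hypotheses of Corollary~\ref{cor:additive}.

If $z$ is stable, let Bob play $z$ and let Alice reply optimally. By \eqref{eq:game}, this local box lies in $\KK'$. Its image is $z$.

Conversely, let $\p\in\KK'$. By \eqref{eq:extend} there is a local $\q$ with $\|\p-\q\|\le4\eps$. Then $G(\q)\ge\sigma(1-2\delta)$ by \eqref{eq:small}. Let $z$ be Bob's random strategy in a local model of $\q$. From \eqref{eq:game} and $\sqrt{1-2t}\le1-t$ we get
\begin{equation*}
G(\q)\le\EE\,\omega(G,z)\le\sigma\Big(1+\delta-\frac{\EE\,v(z)}{\Delta N}\Big),
\end{equation*}
so $\EE\,v(z)\le3\delta\Delta N$. Also, $\zeta(\q)=\EE z$ and $\|\zeta(\p)-\zeta(\q)\|_1\le N\|\p-\q\|$. By \eqref{eq:repair},
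\begin{equation*}
\langle w,\zeta(\p)\rangle\le\alpha(w)+(3\delta\Delta+4\eps)N\le\alpha(w)+\eta N .
\end{equation*}

Corollary~\ref{cor:additive} thus gives $r+T^2n^24^\ell+1\ge2^{c_1n\ell}$. Once $n$ exceeds a suitable constant, this implies $r\ge2^{c_1n\ell/2}$ for every $\ell\ge1$.
\end{proof}

Propositions~\ref{prop:upper} and~\ref{prop:lower}, together with \eqref{eq:dual}, give the statement about relaxations of free games made in the introduction.

\section{Models with direct causal influence}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
For $\CC_{X\to B}$, a hidden variable amounts to a tuple $(\lambda_0,\lambda_1,\dots,\lambda_m)$. Here $\lambda_0\in[d]^m$ lists Alice's outputs, and $\lambda_y\in[d]^m$ lists Bob's outputs on input $y$ as $x$ varies. For fixed $y$, both $p(a,b|x,y)$ and the sums in \eqref{eq:C} are linear functions of the marginal $q_y(\lambda_0,\lambda_y)$.

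Conversely, any distributions $q_1,\dots,q_m$ with a common marginal $q(\lambda_0)$ are the marginals of $q(\lambda_0)\prod_yq_y(\lambda_y|\lambda_0)$. This is the gluing construction used by Fine \cite{Fine}. We may therefore minimize a common upper bound on the sums in \eqref{eq:C} over such families that reproduce $\p$. This LP has at most $md^{2m}+dm^3$ inequalities. For $\CC_{A\to B}$ one has $\lambda_y\in[d]^d$, and the same construction needs at most $md^{m+d}+md^3$ inequalities.
\end{proof}

For the lower bounds we pass from a program to a set. If \eqref{eq:program} has size $r$ and accuracy $\eps>0$, put
\begin{equation}
\KK=\{\p:\text{some feasible $\bxi$ has }\langle\mathbf c,\bxi\rangle\le2\eps\}.
\label{eq:level}
\end{equation}
This is the projection of a spectrahedron of size $r+1$. It contains $\LL$, because all our measures vanish there. On the boxes in $\KK$, the measure is at most $3\eps$.

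\begin{proof}[Proof of Theorem~\ref{thm:main}(iv)]
If $\eps=0$, replace it by $\min\{\eps_0,1/d\}$. Take $\eps_0\le1/16$ with $3\Delta\sqrt{\eps_0}\le\eta$, and put
\begin{equation*}
\ell=\lfloor\log\min\{d,\eps^{-1/4}\}\rfloor\ge1,\qquad N=m\ell .
\end{equation*}
Identify $2^\ell$ of the outputs with $\{0,1\}^\ell$. Read a party's output on input $x$ as values for block $x$ of the vertices of $\Gamma_N$. Let $\KK'$ consist of the non-signalling boxes in \eqref{eq:level} that use only these outputs and satisfy the following linear equations:
\begin{itemize}
\item if $x=y$, then $a=b$ with probability one;
\item if $\{i,j\}$ is an edge with $i$ in block $x$ and $j$ in block $y$, then on inputs $(x,y)$ Alice's bit $i$ and Bob's bit $j$ are never both one.
\end{itemize}
Let $\zeta(\p)\in\RR^N$ list the expectations of Alice's bits. If both parties play the same stable $z$, the resulting box lies in $\KK'$ and has image $z$.

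For $\p\in\KK'$, take a model with direct influence at most $3\eps$, and let $z\in\{0,1\}^N$ be Alice's random strategy in it. Let $b^*_y$ be the value of $f_B$ on input $y$ when its first argument is set to a fixed reference value. On inputs $(x,y)$, Bob's actual output differs from $b^*_y$ with probability at most $4^\ell\cdot3\eps\le3\sqrt\eps$. This follows from \eqref{eq:C} by a union bound over the $2^\ell$ possible values of $b$ and, for $\CC_{A\to B}$, over the $2^\ell$ possible values of $a$.

Suppose that $z_i=z_j=1$ for an edge as above. Then, almost surely, Bob's bit $j$ is zero on inputs $(x,y)$ and one on inputs $(y,y)$. One of these two outputs must differ from $b^*_y$, so the event has probability at most $6\sqrt\eps$. There are at most $\Delta N/2$ edges, so $\EE\,v(z)\le\eta N$, and \eqref{eq:repair} gives $\langle w,\zeta(\p)\rangle\le\alpha(w)+\eta N$.

By Corollary~\ref{cor:additive}, $r+1+m^24^\ell\ge2^{c_1m\ell}$. For large $m$ this gives $r\ge2^{c_1m\ell/2}$. Since $\ell\ge\frac18\log\min\{d,1/\eps\}$, the claim follows.
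\end{proof}

\section{Models with measurement dependence}

\subsection{Construction of the linear program}

Fix $\eps>0$. Call an input \emph{heavy} if its probability under $\mu_A$ or $\mu_B$, respectively, exceeds $\eps$, and \emph{light} otherwise. Let $h$ range over the assignments of outputs to all heavy inputs of both parties. There are at most $d^{2/\eps}$ of them.

A \emph{splitting} of $\p$ is a decomposition $\p=\sum_h\p_h$ into nonnegative arrays, where $p_h(a,b|x,y)=0$ whenever $a$ or $b$ disagrees with $h$ at a heavy input. The arrays need not be multiples of boxes. Their weights $w_h=\|\p_h\|$ are linear in $\p_h$ and sum to one.

\begin{lemma}\label{lem:MD}
Let $\Phi(\p)$ be the minimum of $\sum_h\|\p_h-\q_h\|$ over all splittings of $\p$ and all $\q_h\in w_h\LL$. Then
\begin{equation*}
\DD(\p)\le\Phi(\p)\le\MM(\p)\le\Phi(\p)+8\eps .
\end{equation*}
\end{lemma}

For uniform inputs and $\eps=1/m$, no input is heavy and $\Phi=\DD$. This gives \eqref{eq:MD}.

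\begin{proof}
The first inequality holds because $\sum_h\q_h\in\LL$. Abbreviate $s=(x,y)$ and $o=(a,b)$, and let $\lambda(s)$ be the pair of outputs of a strategy $\lambda$. Given a model for $\p$, set
\begin{align*}
p_h(o|s)&=\sum_{\lambda\sim h}p(\lambda|s)\,\delta_{o,\lambda(s)},\\
q_h(o|s)&=\sum_{\lambda\sim h}p(\lambda)\,\delta_{o,\lambda(s)},
\end{align*}
where $\lambda\sim h$ means that $\lambda$ agrees with $h$. This is a splitting with $w_h=\sum_{\lambda\sim h}p(\lambda)$, and the triangle inequality gives $\Phi\le\MM$.

For the last inequality, take optimal $\p_h$ and $\q_h$. Overwriting the outputs at heavy inputs by $h$ fixes $\p_h$, maps $w_h\LL$ into itself and does not increase distances. So we may assume that $q_h(o|s)=\sum_\lambda\nu(\lambda)\delta_{o,\lambda(s)}$, where $\nu\ge0$ has total mass $w_h$ and is supported on strategies $\lambda\sim h$. For $\lambda$ in its support, define the retained and the freed mass by
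\begin{align*}
\nu^-(\lambda,s)&=\nu(\lambda)\mu(s)\min\Big\{1,\frac{p_h(\lambda(s)|s)}{q_h(\lambda(s)|s)}\Big\},\\
t_\lambda&=\nu(\lambda)-\sum_s\nu^-(\lambda,s).
\end{align*}
Since $\p_h$ and $\q_h$ have the same weight, $t=\sum_\lambda t_\lambda$ equals $\frac12\|\p_h-\q_h\|$. For the same reason,
\begin{equation*}
\chi(e)=\frac{\mu(s_e)}{t}\,\big[p_h(o_e|s_e)-q_h(o_e|s_e)\big]_+
\end{equation*}
is a probability distribution on pairs $e=(s_e,o_e)$, supported on pairs that agree with $h$. If $t=0$, let $\chi$ be any distribution on such pairs.

Introduce hidden values $(h,\lambda,e)$, whose joint weight with the inputs is
\begin{equation}
J(h,\lambda,e;s)=\chi(e)\,\nu^-(\lambda,s)+\chi(e)\,t_\lambda\,\delta_{s,s_e}.
\label{eq:J}
\end{equation}
The marginal weight of $(h,\lambda,e)$ is $\chi(e)\nu(\lambda)$. Hence
\begin{equation*}
\sum_{\lambda,e,s}\big|J(h,\lambda,e;s)-\mu(s)\chi(e)\nu(\lambda)\big|\le2t=\|\p_h-\q_h\| .
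\end{equation*}
Assign the outputs $\lambda(s)$ to the first term of \eqref{eq:J}, and $o_e$ to the second. The total weight of $(s,o)$ is then
\begin{equation*}
\mu(s)\big(\min\{p_h,q_h\}+[p_h-q_h]_+\big)(o|s)=\mu(s)\,p_h(o|s).
\end{equation*}
Taking all $h$ together, $J$ is a probability distribution that reproduces $\mu$ and $\p$, and for which the sum in \eqref{eq:M} is at most $\Phi(\p)$.

It remains to make the outputs local functions of the hidden variable. Attach to $(h,\lambda,e)$ the strategy obtained from $\lambda$ by changing the answers at the two inputs $s_e=(x_e,y_e)$ to $o_e$. It gives the assigned outputs for the second term of \eqref{eq:J}. Since $\lambda$ and $e$ both agree with $h$, it also does so for the first term, unless $x=x_e$ is light or $y=y_e$ is light. As $\nu^-(\lambda,s)\le\nu(\lambda)\mu(s)$, these exceptions have total weight at most $\sum_h2\eps w_h=2\eps$.

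Move the exceptional weight to new hidden values $(h,\lambda)$, which use the unchanged strategy $\lambda$. We now have a valid model for $\p$. The move changes $J$ by at most $4\eps$ in $\ell_1$-norm, and the marginal of the hidden variable by no more. The sum in \eqref{eq:M} therefore grows by at most $8\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
If $m\le\eps^{-2}\log d$, use the exact LP of Ref.~\cite{CKBG}, which has $O(m^2d^{2m})$ inequalities. Otherwise, take $\KK$ from Proposition~\ref{prop:upper} and consider
\begin{align*}
\text{minimize}\quad&\sum_h\|\p_h-\q_h\|\\
\text{subject to}\quad&(\p_h)\text{ is a splitting of }\p,\\
&\q_h\in w_h\KK\quad\text{for all }h .
\end{align*}
The last constraint is linear: multiply the constant terms in the description of $\KK$ by $w_h$. This is also correct for $w_h=0$, because the polytope that projects onto $\KK$ is bounded. Each absolute value in the objective costs two inequalities. With at most $d^{2/\eps}$ values of $h$, we obtain an LP of size $m^22^{O(\eps^{-2}\log^2d)}$.

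Since $\LL\subset\KK$, its value satisfies $\phi\le\Phi$. Replacing each $\q_h$ by a nearest point of $w_h\LL$ gives $\Phi\le\phi+9\eps$. By Lemma~\ref{lem:MD},
\begin{equation*}
\phi(\p)\le\MM(\p)\le\phi(\p)+17\eps
\end{equation*}
for every box $\p$. Running the construction with $\eps/17$ in place of $\eps$ completes the proof.
\end{proof}

\subsection{Optimality}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let the program have size $r$. If $\eps=0$, replace it by $\min\{\eps_0,m^{-1/2}\}$, which leaves $\kappa$ unchanged. Take $\eps_0\le\eps_1/3$. As $\DD\le\MM$, Proposition~\ref{prop:lower} applies to the set \eqref{eq:level} with error $3\eps$, and gives
\begin{equation}
r+1\ge2^{c_2\kappa/9}.
\label{eq:first}
\end{equation}

We next show that $r^2+1>m^2/10$. For $E\in[-1,1]^{m\times m}$, consider the non-signalling box
\begin{equation*}
p_E(a,b|x,y)=\tfrac14(1+abE_{xy}),\qquad a,b=\pm1 .
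\end{equation*}
The equations $H(\p_E,\bxi)=0$ are solvable for every $E$, so they have a solution $\bxi_0(E)$ that is affine in $E$. Shifting $\bxi$ by $\bxi_0(E)$ shows that $\phi(\p_E)$ depends on $E$ only through $F(\p_E,\bxi_0(E))$ and $\langle\mathbf c,\bxi_0(E)\rangle$. Hence there is a subspace $Y\subset\RR^{m\times m}$ of dimension at most $r^2+1$ such that $\phi(\p_E)=\phi(\p_0)$ whenever $E\perp Y$. The box $\p_0$ is local, so $\DD(\p_E)\le\MM(\p_E)\le2\eps$ for these $E$.

Suppose that $\dim Y\le m^2/10$. By Sauer's lemma \cite{Mohri}, the elements of $Y$ have at most $2^{0.47m^2}$ sign patterns, where zero counts as positive. A Hamming ball of radius $m^2/10$ also has at most $2^{0.47m^2}$ elements. So, with probability tending to one, a random sign matrix $\Sigma$ has $\ell_1$-distance at least $m^2/10$ from $Y$. By Hoeffding's inequality and a union bound, the game $G=ab\,\Sigma_{xy}$, extended by zero on the other outputs, has $\omega(G)\le2/\sqrt m$ with probability at least $1-4^me^{-2m}$.

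Fix $\Sigma$ with both properties. By the duality of $\ell_1$ and $\ell_\infty$, there is an $E\perp Y$ in $[-1,1]^{m\times m}$ with $\langle\Sigma,E\rangle\ge m^2/10$. Then \eqref{eq:dual} gives $\DD(\p_E)\ge1/10-2/\sqrt m$. This exceeds $2\eps$ for small $\eps_0$ and large $m_0$, a contradiction.

Thus $r\ge m/4$ for large $m$. In particular $r\ge2$, so $r^3\ge m$, and $r^2\ge2^{c_2\kappa/9}$ by \eqref{eq:first}. Multiplying these gives $r\ge(m\,2^\kappa)^c$ with $c=\frac15\min\{1,c_2/9\}$.
\end{proof}

\end{document}
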